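# RISTRETTO: One Short String Preserves $k$-mer Frequencies for All $k$, Outside Long Tandem Repeats

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large sequencing dataset is cheaper to analyze if it can be replaced by a small dataset with nearly the same $k$-mer frequencies. Random sampling gives such a replacement, with errors that decay like the inverse square root of its size. We show that a synthetic replacement achieves almost the inverse of its size. For every stationary source $\mu$ on a finite alphabet and every $N\ge2$, we construct one string of length $N$ in which every word $w$, of any length, occurs $N\mu(w)\pm O(\rho^2\log^{13/2}N)$ times. Here $\rho$ is the largest copy number of a tandem repeat inside $w$. No independence, mixing or ergodicity is assumed, and the construction takes randomized time polynomial in $N$. Errors of order $\rho$ are unavoidable, and over large alphabets so are errors of order $\log N$. Consequently, $\tilde O(1/\varepsilon)$ letters preserve within $\varepsilon$ the frequencies of all $k$-mers of bounded copy number in any read dataset, simultaneously for all $k$ up to half the average read length.

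**keywords:** $k$-mer analysis; representative datasets; discrepancy; de Bruijn sequences

## 1 Introduction

Many analyses of sequencing data depend on the reads only through the frequencies of their substrings of length $k$, called $k$-mers. Santoro, Pellegrina and Vandin [1] proposed to speed up these analyses by extracting a small *representative dataset*. Unlike a sketch, such a dataset consists of ordinary sequences, so it can be passed to any existing $k$-mer counter.

Their algorithm SPRISS draws the representative dataset at random. Their bound for estimating all frequencies within $\varepsilon$, for one value of $k$, is proportional to $\varepsilon^{-2}$ reads. They also give a much smaller sample size with a weaker guarantee. Sampling noise limits this approach: from $N$ independent positions, a frequency $f\le1/2$ is estimated with standard error of order $\sqrt{f/N}$.

How small can a representative dataset be if it need not be a sample? Counts are integers, so $N$ letters cannot in general achieve an error below order $1/N$. For uniformly random text, de Bruijn sequences attain this limit for all $k$ at once. Real data has long repeats and uneven coverage, and the same $N$ letters must fit overlapping $k$-mers of every length. We show that the limit can still be approached within a polylogarithmic factor, except on highly periodic words.

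### 1.1 Our Contributions

Let $o_S(w)$ be the number of occurrences of a word $w$ in a string $S$. Let $\operatorname{per}(u)$ be the least period of $u$. The *copy number* of $w$, also called its critical exponent, is
$$\rho(w)=\max\{|u|/\operatorname{per}(u): u\text{ is a nonempty substring of }w\}.$$
For example, $\rho(\mathtt{GACACACT})=3$. A *source* is a shift-invariant probability measure $\mu$ on infinite sequences, and $\mu(w)$ is the probability that the sequence begins with $w$. Every finite text defines a source: read it circularly from a uniformly random position.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every source $\mu$ on a finite alphabet and every $N\ge2$, there is a string $S$ of length $N$ such that every nonempty word $w$ satisfies*
$$|o_S(w)-N\mu(w)|\le C\,\rho(w)\,\big(\rho(w)+\log N\big)\log^{11/2}N.$$
*A randomized algorithm finds such a string with probability at least $1-1/N$. It uses $N^{O(1)}$ independent samples of length $N^{O(1)}$ from $\mu$, and $N^{O(1)}$ time, counting a comparison of letters as one operation.*

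The bound does not depend on the length of $w$, the alphabet, or the size of the original data. We also prove the following.

- Every read dataset has a synthetic representative of $\tilde O(r^2/\varepsilon)$ letters. It gives the approximation guarantee considered in [1] for all $k$-mers of copy number at most $r$, for all $k$ up to half the average read length (Corollary 10).
- The bound of Theorem 1 must grow at least linearly with $\rho(w)$. Over large alphabets it must be $\Omega(\log N)$ even when $\rho(w)=1$ (Proposition 11).

The results are asymptotic. The polynomial and logarithmic factors are large, and we make no claim about practical performance.

### 1.2 Related Works

SAKEIMA [2] and SPRISS [1] approximate frequent $k$-mers, for a fixed $k$, by sampling positions and reads respectively. Orlandi and Venturini [3] give an index of $\tilde O(1/\varepsilon)$ bits that estimates all substring frequencies of a text within $\varepsilon$. Their summary is a data structure, and its estimates need not be the frequencies of a short string.

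The closest earlier result is that of Nellore and Ward [4]. For the *uniform* source and every $N$, they construct a circular string whose counts are all within one of their expectations. For arbitrary sources, Avigad [5] constructs finite words that approximate the frequencies up to a given word length, and Rozantsev [6] treats the analogous question for edge-colored paths. Their size bounds grow with the length of the words to be preserved. Levin [7] constructs infinite sequences with discrepancy $O(N^{-1/2}\log^2N)$ for Markov sources. We know of no earlier bound for arbitrary sources that is polylogarithmic on words of bounded copy number and unbounded length.

The proof uses several known ideas:

- rounding by repeated halving [8], with signs from the Gram–Schmidt walk [9];
- describing an occurrence by its left and right contexts, as in text indexing [10];
- locally consistent parsing by deterministic coin tossing [11, 12];
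- concatenating cycles in sorted order, as in [13].

The central step is Proposition 6. Its process resembles Array-RQMC [14], with sorting replaced by the greedy overlap rule used for superstrings [15]. The new point is that its error is controlled by *signed* sums of defects along the suffixes of a word, and that all these sums can be made small together.

## 2 Preliminaries

The alphabet $\Sigma$ is ordered, and $\Sigma^{\mathbb N}$ is ordered lexicographically. An *interval* is an order-convex subset of $\Sigma^{\mathbb N}$. The set $[z]$ of sequences that begin with a word $z$ is an interval. Positions start at $0$, logarithms are binary, and the empty word has copy number $1$.

Passing to a substring cannot increase $\rho$. We often use the following fact:
$$\text{distinct occurrences of }w\text{ start at least }\operatorname{per}(w)\ge |w|/\rho(w)\text{ positions apart.}\tag{1}$$
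It gives $N\mu(w)\le\rho(w)$ when $|w|>N$, so Theorem 1 is trivial for such words. **From now on $|w|\le N$.** By enlarging $C$, we may also assume that $N$ is large. Put $b=\lceil\log N\rceil$, and let $R$ be the least power of two with $R\ge N^5$.

A *pair* $(a,y)$ consists of a *block* $a$, which is a word with $1\le|a|\le N$, and a *context* $y\in\Sigma^{\mathbb N}$. The block is a piece of the string under construction. The context is the text that we would like to follow it. Define
$$X_w(a,y)=\#\{0\le q<|a|: w\text{ occurs in }ay\text{ at position }q\},$$
$$\delta_E(a,y)=\mathbf 1[y\in E]-\mathbf 1[ay\in E],\qquad G_w=\sum_{z\text{ suffix of }w}\delta_{[z]}.$$
Each of these functions $F$ satisfies
$$F(aa',y)=F(a,a'y)+F(a',y).\tag{2}$$

For a weighted list $P$ of pairs, $F(P)$ denotes the weighted sum. Weights are $1$ unless stated otherwise. The *defect* $\delta_E(P)$ compares the contexts that $P$ requests in $E$ with those that it can offer.

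**Definition 1.** A list $P$ is *$D$-balanced* if $|\delta_E(P)|\le D$ for every interval $E$ and $|G_w(P)|\le D\rho(w)$ for every $w$.

We use three published results.

- **Gram–Schmidt walk [9].** Given vectors $v_i$ of Euclidean norm at most $1$, a randomized polynomial-time algorithm finds signs $s_i$ such that $\mathbb E\exp\langle\theta,\sum_i s_iv_i\rangle\le\exp(20\|\theta\|^2)$ for all $\theta$.
- **Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [16].** The empirical distribution function of $m$ independent real samples is uniformly within $\eta$ of the true one, except with probability $2e^{-2m\eta^2}$.
- **Schmidt's theorem [17].** For any $m$ points in the unit square, the number of points in some box $[0,x]\times[0,y]$ differs from $mxy$ by $\Omega(\log m)$.

Proofs omitted from the next sections are in the Supplemental Material.

## 3 Warm-Up: A Balanced Sample of Positions

We first choose $N$ letters together with contexts, without asking that they fit into a string. A *choice* $c$ consists of two lists $P_c^+,P_c^-$ of at most two pairs each.

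**Proposition 2.** *There is $\Delta=O(\log^{7/2}N)$ with the following property. Consider at most $NR$ choices. Suppose that the two lists of every choice have the same blocks, or else that all blocks are single letters. Then there are signs $s_c$ such that*
$$\Big|\sum_c s_c\big(F(P_c^+)-F(P_c^-)\big)\Big|\le\begin{cases}\Delta&\text{for }F=\delta_E,\ E\text{ any interval},\\ \Delta\rho(w)&\text{for }F=X_w\text{ or }G_w,\ w\text{ any word.}\end{cases}\tag{3}$$
*They can be found in time $N^{O(1)}$ with failure probability at most $N^{-3}$.*

Fix $D=\Delta+2$. Call $P$ a *rounding* of $Q$ if the differences $F(P)-F(Q)$ satisfy the bounds in (3). Repeated halving gives the next two statements.

**Proposition 3.** *There is a $D$-balanced list $P$ of $N$ pairs with one-letter blocks such that $|X_w(P)-N\mu(w)|\le D\rho(w)$ for every $w$.*

**Proposition 4.** *Let $Q$ consist of at most $N$ blocks, each with $R$ contexts of weight $1/R$. Suppose that the blocks are divided into groups, some contexts are colored red, and the red weight in each group is an integer. Then one can select one context per block so that the result is a rounding of $Q$ with the same red weight in each group.*

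Proposition 3 has the accuracy that we want, but its contexts are only requests. It remains to arrange the blocks so that their actual continuations give almost the same counts.

## 4 A First Improvement: Making Contexts Consistent on Average

We keep track of the part of each request that can already be met exactly.

**Definition 2.** A *configuration* is a list $P=((a_i,y_i))_{i\le n}$ with $\sum_i|a_i|=N$, together with a set of words called *markers*, such that:

- **(C1)** No marker is a substring of another.
- **(C2)** Each $y_i$ begins with a marker $\alpha_i$. The *link* $L_i=a_i\alpha_i$ also begins with a marker, and no marker occurs in $L_i$ at a position strictly between $0$ and $|a_i|$.
- **(C3)** For each marker $\alpha$, the number of indices with $\alpha_i=\alpha$ is positive and equals the number of indices for which $L_i$ begins with $\alpha$.

The list in Proposition 3 is a configuration whose only marker is the empty word.

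A link contains exactly two marker occurrences, one at each end. Hence a link determines its block, and no link is a substring of a different link. Markers also determine how a word is cut into blocks.

**Lemma 5.** *Let $y\in[\alpha_i]$.*

*(a) No marker starts in $a_iy$ strictly between positions $0$ and $|a_i|$.*

*(b) If $w$ has no marker at a positive position, every occurrence of $w$ in $a_iy$ that starts in $a_i$ lies inside $L_i$.*

*(c) Otherwise write $w=pz$, where $z$ starts at the first marker at a positive position. Then $w$ occurs in $a_iy$ at $q<|a_i|$ if and only if $q=|a_i|-|p|$, $p$ is a suffix of $a_i$, and $y\in[z]$.*

A *grouping* is a partition of each $[\alpha]$, for $\alpha$ a marker, into intervals called *classes*. We require that each $[L_i]$ lies in one class, and that $\delta_\Gamma(P)=0$ for every class $\Gamma$. By (C3), the sets $[\alpha]$ themselves form a grouping.

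**Relaxation.** Given a grouping, put $y_i(0)=y_i$. At time $t=0,\dots,R$, the *requests* are the original contexts $y_i$, and the *offers* are the sequences $a_jy_j(t)$. Within each class, repeatedly match an unmatched request and an unmatched offer whose common prefix is longest, counting at most $N$ letters. Let $y_i(t+1)$ be the offer matched to $y_i$.

This is well defined. By induction $y_j(t)$ is in the class of $y_j$, so offer $j$ always lies in $[L_j]$. Each class therefore has equally many requests and offers.

**Proposition 6.** *Let $P$ be a $D$-balanced configuration with a grouping. Let $Q$ consist of the pairs $(a_i,y_i(t))$ for $1\le t\le R$, each with weight $1/R$. Then $Q$ is $1$-balanced, and every $w$ satisfies*
$$|X_w(Q)-X_w(P)|\le4D\rho(w).$$

The error does not depend on the number of blocks that $w$ crosses. Moreover, relaxation resets the balance to $1$. When we alternate relaxation and rounding, the errors therefore add up and do not multiply.

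## 5 RISTRETTO: Assembling the String

The algorithm uses three operations on $D$-balanced configurations.

**Split.** Cut every class that contains $g\ge2$ distinct sets $[L_i]$ into two intervals, containing $\lceil g/2\rceil$ and $\lfloor g/2\rfloor$ of them. Relax with respect to the old grouping. Then apply Proposition 4, grouping the blocks by the old class of their contexts and coloring the contexts in the lower intervals red.

To *resolve* a configuration, start with the classes $[\alpha]$ and split $b$ times. Each class then contains exactly one set $[L]$ with $L$ a link.

**Extend.** In a resolved configuration, replace the markers by the links. The pairs do not change.

**Delete.** In a resolved configuration, let $\mathcal B$ be a set of markers such that no link has both of its markers in $\mathcal B$. Relax with respect to the final grouping.

If $\alpha_i\in\mathcal B$, then $y_i(t+1)=a_jy_j(t)$ for some $j=j(i,t)$. The link $L_j$ is the unique link in the class of $y_i$, so the word $a_j$ does not depend on $t$. For $1\le t\le R$, replace the pairs $i$ and $j$ at time $t$ by $(a_ia_j,y_j(t))$. Apply Proposition 4 with no red contexts, and remove $\mathcal B$ from the markers.

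**Proposition 7.** *Each operation produces a $D$-balanced configuration. A split preserves the blocks, markers and links, and its new classes form a grouping. A split or deletion changes $X_w(P)$ by at most $6D\rho(w)$, and does not change it if $w$ contains no marker.*

We choose the deletions so that markers quickly disappear from every word of small copy number.

At the start of a round, give the distinct links different $b$-bit labels. Define $\chi(L,L)=\infty$. For $L\ne L'$, let $\ell\in\{0,\dots,b-1\}$ be the first bit at which their labels differ, and define
$$\chi(L,L')=2\ell+(\text{bit }\ell\text{ of the label of }L).$$

After four extensions, each marker is a chain of four of these links $U_1,\dots,U_4$, in which consecutive links share a marker (see the proof of Proposition 8). Put it in $\mathcal B$ if
$$\chi(U_2,U_3)<\min\{\chi(U_1,U_2),\chi(U_3,U_4)\}.\tag{4}$$

> **Algorithm RISTRETTO$(\mu,N)$**
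>
> 1. Construct the configuration of Proposition 3.
> 2. Perform $T^*=\lceil(4b+N)\ln(N+2)\rceil$ rounds. In each round, resolve and extend four times. Then resolve once more and delete the set $\mathcal B$ given by (4).
> 3. Using (C3), choose a permutation $\pi$ such that $L_{\pi(i)}$ begins with $\alpha_i$. Concatenate the blocks along each cycle of $\pi$, obtaining words $v_1,\dots,v_m$.
> 4. Sort these words by the left-infinite sequences $V_j=\cdots v_jv_j$, compared from right to left. Return $S=v_1\cdots v_m$.

Put $T(w)=\lceil(4b+\rho(w))\ln(N+2)\rceil$.

**Proposition 8.** *No link has both of its markers in the set defined by (4). After $T(w)$ rounds, and at all later times, $w$ contains no marker.*

**Proposition 9.** *The final configuration $P$ and the output $S$ satisfy $|o_S(w)-X_w(P)|=O(\rho(w)T(w))$.*

**Proof of Theorem 1.** A round has $5b$ splits and one deletion. By Propositions 7 and 8, only the first $T(w)$ rounds change $X_w$. Together with Propositions 3 and 9, this bounds the error by
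$$D\rho(w)+6D\rho(w)(5b+1)T(w)+O(\rho(w)T(w)).$$
Since $D=O(\log^{7/2}N)$, this is the stated bound.

For the running time, an extension increases the maximum marker length by at most $N$. All links therefore have length at most $H=(4T^*+3)N$. Place every cut at an end of a set $[L]$. Then all intervals used in the proof depend only on the first $H$ letters. We may restrict Definition 1 to such intervals and store only $H$ letters of each context.

Every operation now takes time $N^{O(1)}$. Proposition 2 is invoked $O(N\log^3N)$ times, and the initial sample fails with probability at most $4e^{-N^2/2}$. The total failure probability is below $1/N$. ∎

## 6 Applications and Lower Bounds

### 6.1 Approximation of Frequent $k$-mers

Let $\mathcal D$ be a dataset of $n$ reads. Let $o_{\mathcal D}(K)$ count the occurrences of a $k$-mer $K$, and let $t_{\mathcal D,k}$ be the total number of $k$-mer positions. The frequency of $K$ is $f_{\mathcal D}(K)=o_{\mathcal D}(K)/t_{\mathcal D,k}$.

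For a threshold $\theta>\varepsilon$, an *$\varepsilon$-approximation* [1, 2] lists every $k$-mer of frequency at least $\theta$ and none of frequency below $\theta-\varepsilon$. It also estimates each listed frequency within $\varepsilon/2$.

Concatenate the reads, putting a separator after each, and let $M$ be the total length. Apply Theorem 1 to the source defined by this text. Cutting $S$ at its separators gives a dataset of synthetic reads. Define
$$\hat f(K)=\frac{M}{t_{\mathcal D,k}}\cdot\frac{o_S(K)}N.$$

**Corollary 10.** *Let $r\ge1$ and $0<\varepsilon\le1/2$. For some $N=O(r^2\varepsilon^{-1}\log^{13/2}(r/\varepsilon))$, the following holds simultaneously for all $k$ up to half the average read length and all $\theta>\varepsilon$. Among the $k$-mers with $\rho(K)\le r$, those with $\hat f(K)\ge\theta-\varepsilon/2$ form an $\varepsilon$-approximation.*

*If every word $u$ with $\rho(u)>r$ has $o_{\mathcal D}(u)\le\varepsilon M/8$, the restriction on $\rho(K)$ can be dropped.*

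### 6.2 Lower Bounds

If a letter has frequency $2\varepsilon$, a string that reproduces this frequency within $\varepsilon$ has length at least $1/(3\varepsilon)$. For bounded $r$, the size in Corollary 10 is therefore optimal up to logarithmic factors. Both parameters in Theorem 1 are also needed.

**Proposition 11.** *(a) There is a binary source such that, for all $k\le N$, every string of length $N$ has error at least $(k-1)/2$ on some word of copy number $k$.*

*(b) For every large $N$, there is a source on $O(\sqrt N)$ letters such that every string of length $N$ has error $\Omega(\log N)$ on some word of copy number $1$.*

## 7 Conclusions

Every stationary source has an approximate de Bruijn sequence of every length, in the sense that all words of bounded copy number have polylogarithmic counting error. Thus a representative dataset can be almost as small as integrality allows, provided that its reads may be synthetic. The correct power of $\log N$ remains open. So does the dependence on $\rho$, which lies between linear and quadratic, and so does the existence of a near-linear-time construction.

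# Supplemental Material

## A Analysis of the Balanced Sample

**Proof of Proposition 2.** We express the quantities in (3) as inner products of short vectors.

*Intervals and prefixes.* In a sorted list of $N^{O(1)}$ objects, each object lies in $O(\log N)$ dyadic ranges, and each range is a disjoint union of $O(\log N)$ dyadic ranges. Membership in a range is thus an inner product of two vectors of norm $O(\sqrt{\log N})$. Apply this to the sequences $y$ and $ay$ of all the pairs. It represents $\mathbf 1[y\in E]$ and $\mathbf 1[ay\in E]$, and only $N^{O(1)}$ intervals need to be considered.

Let $\mathcal Y$ be the set of substrings of the first $3N$ letters of the sequences $ay$. It has size $N^{O(1)}$. Sorting it gives vectors of norm $O(\sqrt{\log N})$ with
$$\langle u(x),v(x')\rangle=\mathbf 1[x\text{ is a prefix of }x']\qquad(x,x'\in\mathcal Y).$$
Define $\bar u,\bar v$ in the same way for suffixes.

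If $w\notin\mathcal Y$, then $X_w$ vanishes on all the pairs, and $G_w=G_{w'}$ for the longest suffix $w'$ of $w$ in $\mathcal Y$. It therefore suffices to treat $w\in\mathcal Y$.

*One length scale.* Let $k\le N/2$ be a power of two. For each word $\gamma$ of length $k$, put $\omega_\gamma=\lceil\sqrt{\operatorname{per}(\gamma)}\rceil/k$, and let the vectors $e_\gamma$ be orthonormal. For $Y\in\mathcal Y$ with $|Y|\le8k$, define
$$\phi_k(Y)=\sum_{Y=x\gamma x',\ |\gamma|=k}\omega_\gamma\,e_\gamma\otimes\big(\bar v(x),\bar u(x)\big)\otimes v(x').$$
By (1), $\gamma$ occurs $m_\gamma\le8k/\operatorname{per}(\gamma)$ times in $Y$. Also $\sum_\gamma m_\gamma\le8k$. Hence $\sum_\gamma\omega_\gamma^2m_\gamma^2=O(1)$, and $\|\phi_k(Y)\|=O(\log N)$.

Let $W\in\mathcal Y$ with $2k\le|W|<4k$, and put $s=\lceil k/\rho(W)\rceil\le k$. For $0\le j<s$, write $W=p_j\gamma_jq_j$ with $|\gamma_j|=k$ and $|q_j|=j$. Each $\gamma_j$ has period at least $k/\rho(W)$, so by (1) the $\gamma_j$ are distinct. Let $p_j'$ be the suffix of $p_j$ of length $k-j-1$.

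Fix any $j$, and consider the factorizations $Y=x\gamma_jx'$ in which $q_j$ is a prefix of $x'$.

1. Those in which $p_j$ is a suffix of $x$ count the occurrences of $W$ in $Y$.
2. Those in which $x$ is a suffix of $p_j$, but not of $p_j'$, count the suffixes of $W$ of length at least $2k$ that are prefixes of $Y$.

Averaging over $j$, each of the two counts equals $\langle\phi_k(Y),\psi\rangle$, where
$$\psi=\frac1s\sum_{j<s}\omega_{\gamma_j}^{-1}\,e_{\gamma_j}\otimes t_j\otimes u(q_j).$$
Here $t_j=(\bar u(p_j),0)$ for the first count, and $t_j=(0,\bar v(p_j)-\bar v(p_j'))$ for the second. The summands are orthogonal and $\omega_{\gamma_j}^{-2}\le k\rho(W)$. Therefore $\|\psi\|=O(\rho(W)\log N)$.

*All scales.* Write $y|_\ell$ for the first $\ell$ letters of $y$, and $a^{(k)}$ for the last $\min(|a|,4k)$ letters of $a$. Let $\Phi(a,y)$ be the concatenation of the interval vectors of $y$ and $ay$ and, for every $k$, the two vectors
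$$\phi_k(y|_{4k})-\phi_k((ay)|_{4k}),\qquad \phi_k(a^{(k)}\,y|_{4k})-\phi_k(y|_{4k}).$$
Then $\|\Phi(a,y)\|=O(\log^{3/2}N)$.

To represent $G_w$, use the second count at each scale with $2k\le|w|$, taking for $W$ the suffix of $w$ of length $\min(|w|,4k-1)$. The one-letter suffix is an interval test, and the empty suffix contributes zero. Thus $G_w=\langle\Phi,\Psi\rangle$ with $\|\Psi\|=O(\rho(w)\log^{3/2}N)$.

For $2k\le|w|<4k$, the first count represents $X_w(a,y)$ up to a term that depends only on $a$. For $|w|=1$, $X_w$ itself depends only on $a$. These terms cancel when the two lists of a choice have the same blocks. When all blocks are letters, $X_w(a,y)=\mathbf 1[ay\in[w]]$ is an interval test.

Apply the Gram–Schmidt walk to the rescaled vectors $\Phi(P_c^+)-\Phi(P_c^-)$. The subgaussian tail bound and a union bound over $N^{O(1)}$ tests cost a further factor $O(\sqrt{\log N})$. This gives (3). ∎

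**Proof of Proposition 3.** Draw $NR$ sequences from $\mu$. Split each into its first letter $a$ and the rest $y$, and give the pair weight $1/R$. Both $ay$ and $y$ have law $\mu$.

Embed $\Sigma^{\mathbb N}$ in $\mathbb R$ preserving order, and apply the DKW inequality with $\eta=1/(2N^2)$. Except with probability $4e^{-N^2/2}$, the weights of $\{y\in E\}$ and $\{ay\in E\}$ are within $1/N$ of $N\mu(E)$ for every interval $E$. The list is then $2$-balanced, and each $X_w$ is within $1$ of $N\mu(w)$.

While the common weight is $h<1$, arrange the pairs in twos. Use Proposition 2 to keep one pair out of each two, and double the weights. This changes each $F$ by $h$ times the sum in (3). The values $h=1/R,2/R,\dots,1/2$ sum to less than $1$, so the final list is a rounding of the initial one. ∎

**Proof of Proposition 4.** We halve in the same way. At weight $h<1$, each block has an even number of contexts, and each group has an even number of red contexts.

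For each block, couple contexts of the same color, leaving at most one mixed couple. Each couple of equal colors is a choice. The number of mixed couples in a group is even, so combine them in twos. Each such combination is a choice between keeping the red context of the first couple and the non-red context of the second, or the reverse.

Every outcome halves the number of contexts of each block and the number of red contexts in each group. The two lists of each choice have the same blocks, so Proposition 2 applies as before. ∎

## B Analysis of the Relaxation

**Proof of Lemma 5.** For (a), such a marker would either lie inside $L_i$, contradicting (C2), or properly contain $\alpha_i$, contradicting (C1). For (b), an occurrence that extends beyond $L_i$ contains $\alpha_i$ at a positive position.

For (c), suppose that $w$ occurs at $q<|a_i|$. By (a), $q+|p|\ge|a_i|$. If the inequality were strict, $\alpha_i$ would start at a positive position of $w$ smaller than $|p|$. By the choice of $p$, it would extend past the end of $w$. It would then properly contain the marker at the start of $z$, contradicting (C1). Hence $q+|p|=|a_i|$, and the stated conditions follow. The converse is immediate. ∎

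**Proof of Proposition 6.** The contexts at time $t+1$ are a permutation of the offers at time $t$. Hence $\delta_E(Q)$ telescopes, and $|\delta_E(Q)|\le N/R$ for every $E$. It follows that $Q$ is $1$-balanced.

We use one property of greedy matching. Fix a class and a word $z$ with $|z|\le N$. As long as $[z]$ contains both an unmatched request and an unmatched offer of that class, no member of $[z]$ is matched to a non-member. Thus *only the surplus of one side is matched across the boundary of $[z]$*.

If $w$ has no marker at a positive position, Lemma 5(b) gives $X_w(Q)=X_w(P)$. Otherwise let $z_1,\dots,z_r$ be the proper suffixes of $w$ that begin with a marker, from longest to shortest. Put $d_j=\delta_{[z_j]}(P)$. For a set $I$ of indices, define
$$e_j(I,t)=\#\{i\in I:y_i(t)\in[z_j]\}-\#\{i\in I:y_i\in[z_j]\}.$$
By Lemma 5(c), the change in $X_w$ at time $t$ is $e_1(I,t)$ for a suitable $I$. It suffices to show that $|e_1(I,t)|\le4D\rho(w)$ for all $I$ and $t$.

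*The last suffix.* By Lemma 5(b), whether offer $i$ lies in $[z_r]$ does not depend on the time. The surplus in $[z_r]\cap\Gamma$ is therefore always $|\delta_{[z_r]\cap\Gamma}(P)|\le D$. It is zero if $\Gamma$ is contained in $[z_r]$ or disjoint from it. Since the classes are disjoint intervals, at most two classes remain. Hence
$$|e_r(I,t)|\le2D.\tag{5}$$

*Earlier suffixes.* For $j<r$, write $z_j=p_jz_{j+1}$ and put $I_j=\{i:a_i=p_j\}$. By Lemma 5(c), offer $i$ lies in $[z_j]$ exactly when $i\in I_j$ and $y_i(t)\in[z_{j+1}]$. The number of offers in $[z_j]$ minus the number of requests there is thus
$$e_{j+1}(I_j,t)-d_j.$$

If $[z_j]$ contains an offer, then $z_j$ begins with a link, so $[z_j]$ lies in one class. If it contains no offer, all its requests are matched outside. In both cases, exactly the surplus is matched across the boundary. Restricting to the requests in $I$ gives
$$e_j(I,t+1)=\lambda\,\big(e_{j+1}(I_j,t)-d_j\big)\quad\text{for some }\lambda\in[0,1].\tag{6}$$

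*Cancellation.* Iterate (6) until the index reaches $r$ or the time reaches $0$, where all $e_j$ vanish. Using (5), we obtain
$$e_1(I,t)=\xi-\sum_{j<r}\Lambda_jd_j,\qquad|\xi|\le2D,\qquad1\ge\Lambda_1\ge\dots\ge\Lambda_{r-1}\ge0.$$
By summation by parts, the sum is at most $\max_{\ell<r}|d_1+\dots+d_\ell|$ in absolute value.

If a word $z$ does not begin with a marker, each $[\alpha]$ is contained in $[z]$ or disjoint from it. Then (C3) gives $\delta_{[z]}(P)=0$. Consequently
$$|d_1+\dots+d_\ell|=|G_{z_1}(P)-G_{z_{\ell+1}}(P)|\le2D\rho(w),$$
and $|e_1(I,t)|\le4D\rho(w)$. ∎

## C Analysis of the Main Algorithm

**Proof of Proposition 7.** *Split.* At each time $t\ge1$, the number of contexts in a new class $\Gamma'$ equals $\#\{j:[L_j]\subseteq\Gamma'\}$. The red weights are therefore integers, and after rounding $\delta_{\Gamma'}=0$. Contexts stay in their old classes, so the markers and links are preserved.

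Propositions 6 and 4 show that the result is $(\Delta+1)$-balanced and that $X_w$ changes by at most $(4D+\Delta)\rho(w)$. If $w$ contains no marker, $X_w$ is unchanged by Lemma 5(b).

*Extend.* Every context selected in a split is an offer, so it begins with a link. In a resolved configuration, this is the unique link of its class. Hence $\delta_{[L]}(P)=0$ for every link $L$, which is (C3) for the new markers. We noted (C1) after Definition 2. A new link $a_iL_j$ begins with $L_i$, and Lemma 5(a) excludes new markers at positions strictly between $0$ and $|a_i|$. This is (C2).

*Delete.* For each $t$, the map $i\mapsto j(i,t)$ is a bijection from the indices whose links end in $\mathcal B$ to those whose links begin in $\mathcal B$. These two sets are disjoint, so the replacement is well defined and preserves the total block length.

A merged link $a_iL_j$ has exactly three old marker occurrences, and only the middle one is in $\mathcal B$. The numbers of links beginning and ending with each remaining marker do not change. Thus (C1)–(C3) hold.

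By (2), merging changes $F(Q)$ by
$$\frac1R\sum_{i:\,\alpha_i\in\mathcal B}\big(F(a_i,y_i(R+1))-F(a_i,y_i(1))\big).$$
For each of our functions $F$, this is at most $2N^2/R\le1$ in absolute value. The rounded list is therefore $(\Delta+2)$-balanced, and $X_w$ changes by at most $(4D+1+\Delta)\rho(w)$. If $w$ contains no marker, (2) and Lemma 5(b) show that $X_w$ is unchanged. ∎

**Proof of Proposition 8.** Let $\mathcal A_0$ be the marker set at the start of a round. Let $\mathcal A_1,\dots,\mathcal A_4$ be the marker sets after the extensions, and let $\mathcal A_5$ be the set of links just before the deletion.

By (C1), the occurrences of $\mathcal A_0$-markers in any word are in the same order by starting point and by ending point. A *span* is the substring from the start of one occurrence to the end of the next.

Each word of $\mathcal A_s$ begins and ends with an $\mathcal A_0$-marker and has exactly $s$ spans, all in $\mathcal A_1$. This follows by induction. A word of $\mathcal A_{s+1}$ has the form $a_i\beta$, where $\beta\in\mathcal A_s$ begins with the original $\alpha_i$. By Lemma 5(a), prepending $a_i$ adds exactly one span, namely $a_i\alpha_i$.

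A word of $\mathcal A_5$ therefore has four consecutive $\chi$-values $c_1,\dots,c_4$. Beginning in $\mathcal B$ requires $c_2<c_3$, and ending in $\mathcal B$ requires $c_3<c_2$. This proves the first claim.

Now consider the $\mathcal A_0$-occurrences in $w$. Call one *kept* if a word of $\mathcal A_4\setminus\mathcal B$ starts there. The kept occurrences correspond bijectively to the marker occurrences after the round. A run of $g$ consecutive kept occurrences gives $g+2$ consecutive $\chi$-values with no strict interior local minimum.

Two consecutive finite values are different. Indeed, $\chi(L,L')=\chi(L',L'')<\infty$ would force the labels of $L$ and $L'$ to agree at a bit where they differ. Once the sequence decreases, it must therefore continue to decrease. It consists of at most $2b$ increasing finite values, then some number $\ell$ of infinite values, and then at most $2b$ decreasing finite values.

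The infinite values come from $\ell+1$ equal consecutive links. Their block is repeated $\ell+1$ times in $w$, so $\ell+1\le\rho(w)$. Hence $g+1\le4b+\rho(w)$.

The last occurrence in $w$ is never kept, so every maximal run is followed by an occurrence that is not kept. Each round thus removes at least a fraction $1/(4b+\rho(w))$ of the marker occurrences in $w$. Initially there are at most $N+1$, so none remains after $T(w)$ rounds. Every later marker contains an earlier one, so none reappears. ∎

**Proof of Proposition 9.** Write $\rho=\rho(w)$. By Proposition 8 and the choice of $T^*$, all final markers are longer than $N$.

Since $\alpha_i$ is a prefix of $a_{\pi(i)}\alpha_{\pi(i)}$, it is a prefix of $a_{\pi(i)}a_{\pi^2(i)}\cdots$. Lemma 5(b) and (2) give
$$X_w(P)=\sum_jX_w(v_j,v_jv_j\cdots).$$
The $j$th term also counts the occurrences of $w$ in $V_jv_j$ that end in the last $v_j$.

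Put $Y_0=V_1$ and $Y_j=Y_{j-1}v_j$. By (1), at most $\rho+1$ occurrences in $Y_m=V_1S$ cross the left end of $S$. Up to this error, $o_S(w)$ is the sum over $j$ of the numbers of occurrences in $Y_{j-1}v_j$ that end in $v_j$.

Occurrences inside $v_j$ appear in both counts. Every other occurrence corresponds to a factorization $w=pz$ into nonempty words, with $z$ a prefix of $v_j$. It appears in the first count if $V_j$ ends with $p$, and in the second if $Y_{j-1}$ ends with $p$. Two claims now complete the proof.

*Claim 1: at most $4T(w)$ factorizations arise.* Such a word $z$ is a proper prefix of a final marker $\beta$. Every earlier marker set contains a prefix of $\beta$, and the first of these prefixes is empty. Thus, at some extension, $z$ begins with a current marker and is a proper prefix of a current link.

At that time $z$ contains no second marker occurrence, so it starts at the last marker occurrence in $w$. The extension therefore determines $z$. At most $4T(w)$ extensions take place while $w$ contains a marker.

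*Claim 2: for each $p$, the two conditions disagree for at most $\rho+3$ indices.* Let
$$J=\{j\ge1:V_j\text{ ends with }p\},\qquad J'=\{j\ge0:Y_j\text{ ends with }p\}.$$
The set $J$ consists of consecutive indices, because the $V_j$ are sorted.

The map $Y\mapsto Yv_j$ preserves the right-to-left order, and its iterates converge to its fixed point $V_j$. Hence $Y\le V_j$ implies $Y\le Yv_j\le V_j$. By induction, $Y_{j-1}\le Y_j\le V_j$ for all $j$. So $J'$ also consists of consecutive indices.

If $j-1$ and $j$ are both in $J'$, then $p$ is a suffix of $pv_j$, and hence of $V_j$. Thus $|J'\setminus J|\le1$.

If $j\in J$, then $|v_j|\ge|p|/\rho$ by (1). Passing from $Y_{j-1}$ to $Y_j$ increases the length of the common suffix with $p$ by at least $|v_j|$, until it reaches $|p|$. Thus $|J\setminus J'|\le\rho$.

Finally, shifting $J'$ by one changes at most two elements. This proves Claim 2, and the total error is at most $4T(w)(\rho+3)+\rho+1$. ∎

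## D Analysis of the Applications and Lower Bounds

**Proof of Corollary 10.** For a word $K$ without separators, $\mu(K)=o_{\mathcal D}(K)/M$. For the stated values of $k$, we have $t_{\mathcal D,k}\ge M-nk\ge M/2$. Therefore
$$|\hat f(K)-f_{\mathcal D}(K)|\le2\,|o_S(K)/N-\mu(K)|.$$
Choose $N$ so that the bound of Theorem 1 is at most $\varepsilon N/8$ for copy number $r+1$. Every $K$ with $\rho(K)\le r$ then has frequency error at most $\varepsilon/4$.

Suppose that $\rho(K)>r$ and that the additional hypothesis holds. Let $u$ be a shortest substring of $K$ with $\rho(u)>r$. Removing its last letter shows that $(|u|-1)/\operatorname{per}(u)\le r$, so $\rho(u)\le r+1$. Both $o_S(K)/N$ and $\mu(K)$ lie between $0$ and $\mu(u)+\varepsilon/8\le\varepsilon/4$. The frequency error is thus at most $\varepsilon/2$.

In both cases, the threshold $\theta-\varepsilon/2$ gives an $\varepsilon$-approximation. ∎

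**Proof of Proposition 11.** (a) Give probability $1/2$ to each of $000\cdots$ and $111\cdots$. The target counts of $0^k$ and $1^k$ sum to $N$. Their actual counts sum to at most $N-k+1$.

(b) Put $m=\lfloor\sqrt N\rfloor$. Using distinct letters, define
$$w_{ij}=x_i\cdots x_1\,c\,y_1\cdots y_j\qquad(0\le i,j\le m).$$
These words have copy number $1$. Concatenate those with $i,j<m$, putting a separator after each. The resulting source has
$$\mu(w_{ij})=\frac{(1-i/m)(1-j/m)}{m+1}.$$

Suppose that $S$ has error at most $B$ on all $w_{ij}$. We may assume that $B\le m/2$. For each occurrence of $c$ in $S$, take the largest $i$ and $j$ such that $w_{ij}$ occurs around it, and record the point $(1-i/m,1-j/m)$. There are $N/(m+1)\pm B=\Theta(m)$ points.

The box $[0,1-i/m]\times[0,1-j/m]$ contains exactly $o_S(w_{ij})$ points, so its discrepancy is at most $2B$. Every box anchored at the origin lies between two such boxes whose areas differ by at most $2/m$. All anchored boxes therefore have discrepancy at most $2B+O(1)$. Schmidt's theorem gives $B=\Omega(\log N)$. ∎

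## References

[1] D. Santoro, L. Pellegrina, F. Vandin. SPRISS: Approximating frequent $k$-mers by sampling reads, and applications. arXiv:2101.07117, 2021.

[2] L. Pellegrina, C. Pizzi, F. Vandin. Fast approximation of frequent $k$-mers and applications to metagenomics. *J. Comput. Biol.* 27, 2020.

[3] A. Orlandi, R. Venturini. Space-efficient substring occurrence estimation. *Algorithmica* 74, 2016.

[4] A. Nellore, R. Ward. Arbitrary-length analogs to de Bruijn sequences. arXiv:2108.07759, 2021.

[5] J. Avigad. Inverting the Furstenberg correspondence. arXiv:1101.0575, 2011.

[6] Y. Rozantsev. The local structure of bounded degree graphs. arXiv:2012.03938, 2020.

[7] M. B. Levin. On the discrepancy of Markov-normal sequences. *J. Théor. Nombres Bordeaux* 8, 1996.

[8] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.* 7, 1986.

[9] N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*, 2018. arXiv:1708.01079, Theorem 1.3.

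[10] J. Kärkkäinen, E. Ukkonen. Lempel–Ziv parsing and sublinear-size index structures for string matching. *South American Workshop on String Processing*, 1996.

[11] R. Cole, U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Inform. Control* 70, 1986.

[12] K. Mehlhorn, R. Sundar, C. Uhrig. Maintaining dynamic sequences under equality tests in polylogarithmic time. *Algorithmica* 17, 1997.

[13] H. Fredricksen, J. Maiorana. Necklaces of beads in $k$ colors and $k$-ary de Bruijn sequences. *Discrete Math.* 23, 1978.

[14] P. L'Ecuyer, C. Lécot, B. Tuffin. A randomized quasi-Monte Carlo simulation method for Markov chains. *Oper. Res.* 56, 2008.

[15] J. Tarhio, E. Ukkonen. A greedy approximation algorithm for constructing shortest common superstrings. *Theoret. Comput. Sci.* 57, 1988.

[16] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.

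[17] W. M. Schmidt. Irregularities of distribution, VII. *Acta Arith.* 21, 1972.
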